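# Self-similarity Suffices: Black-box Simulation of Rare Events at Polynomial Cost in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical importance samplers for rare events are mixtures of tilted product laws, one for each way the event can occur. Finding these laws requires knowledge of the model. We prove that it is enough for such a mixture to exist, provided that its components tilt each input by a bounded factor and overlap, even slightly, the zero-variance distributions of scaled-down versions of the problem. One algorithm then estimates the probability to any relative accuracy at polynomial cost. It only draws from the input distribution and asks whether the event has occurred. The theorem assumes nothing about the geometry of the event or the mixing of a Markov chain, and its exponent is optimal up to a constant factor. As one consequence, a tail probability $p$ of an unknown convex loss with $K$ affine pieces, under Gaussian inputs of any dimension, can be estimated to relative error $\varepsilon$ with $\mathrm{poly}(K,\log(1/p),1/\varepsilon)$ yes/no queries. Further applications cover non-convex losses, Gaussian copulas with arbitrary marginals, and tandem queues with unknown input laws.

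## 1. Introduction

A risk or reliability model is often available only as a program, which takes random inputs and reports whether a failure occurred. If failure has probability $p$, sample averaging needs of order $1/p$ runs. Importance sampling (IS) can reduce this to a power of $\log(1/p)$, but the usual constructions require an analysis of the model inside the program.

Deo and Murthy (2021) asked whether one IS scheme could be efficient for many models at once. They observed that the zero-variance distributions at different levels of rarity are *self-similar*, and exploited this with a fixed map that stretches ordinary samples into extreme ones. Their guarantee is a cost of $p^{-o(1)}$. It holds in fixed dimension, for a known input density and an asymptotically homogeneous loss. In high dimension, no fixed map improves on sample averaging for all linear losses (Proposition 4.2).

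This leaves a more basic question. *Is self-similarity itself enough to make black-box simulation tractable, whatever the dimension and the shape of the event?* We give a non-asymptotic definition of self-similarity for which the answer is yes.

### 1.1. Existing approaches and their obstacles

The classical construction locates every dominating point of the event and mixes the corresponding exponential tilts (Sadowsky and Bucklew 1990). Omitting one can destroy efficiency (Glasserman and Wang 1997). Guarantees for unions of halfspaces (Owen et al. 2019) and neural networks (Bai et al. 2022) accordingly use an explicit description of the event, as does the subsolution method (Dupuis and Wang 2007). Wang et al. (2026) recently proved non-asymptotic bounds in high dimension. They assume a unique dominating point, and their sampler uses its location and the curvature there.

Subset simulation (Au and Beck 2001) and the cross-entropy method (Rubinstein and Kroese 2004) do work with a black box, but they can lose a failure mode without warning. This led Arief et al. (2021) to certify upper bounds instead. The recent analysis of nonparametric IS by Beh and Morio (2026) concerns a given proposal and excludes the learning step. Polynomial guarantees exist for tempering and sequential Monte Carlo on multimodal targets (Woodard et al. 2009, Lee and Santana-Gijzen 2024). They require a Markov chain that mixes rapidly within each mode.

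### 1.2. The approach and main contributions

**1) A general black-box theorem.** We consider a problem with $n$ independent inputs, together with its versions of size $n/2,n/4,\dots,1$. Suppose some mixture of product laws is an adequate IS distribution at size $n$, and each component overlaps the zero-variance distribution by about $1/\Delta$ at every size. If individual inputs are tilted by a factor of at most $B$, Theorem 4.1 gives relative error $\varepsilon$ at cost
$$(n\Delta/\varepsilon)^{O(\log B)}.$$
The algorithm knows neither the mixture nor the input density. The order of the exponent is optimal (Proposition 4.1).

**2) Dominating points need not be known.** The hypothesis holds when the event splits into polynomially many pieces, each dominated by a bounded tilt whose Chernoff bound is accurate up to a polynomial factor at every size (Proposition 3.1). In this classical setting, a black box is solved at polynomial cost, just as a known model is.

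**3) Guarantees for concrete models.** Theorems 5.1 and 6.1 verify the hypothesis for broad classes of Gaussian models, random walks and queues. To our knowledge, no dimension-free polynomial guarantee from membership queries was previously available, even for a union of Gaussian halfspaces.

Learning a tilt on a small instance for use on a large one goes back at least to de Boer et al. (2004), and inflating a Gaussian variance is the basis of Bucher (2009). Two difficulties stand in the way of a theorem. Each doubling of size doubles the squared error of a learned tilt, and fitting marginals averages distinct modes together. We remove both by *pinning*: we fix a random subset of the inputs of one failing run and resimulate the rest.

Pinning is a known way to decompose a measure into nearly product measures (Montanari 2008, Raghavendra and Tan 2012, Austin 2020). The underlying entropy comparison for conditioned product laws is due to Csiszár (1984). The new point is that pinning a suitably capped target can be done with a black box, and that it resets the learning error to a bound independent of the previous error.

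These are complexity results. The absolute constants in the exponents are very large, and we make no claim about numerical performance.

Section 2 describes the problem and the algorithm. Section 3 defines self-similarity, and Section 4 states the main theorem and the lower bounds. Sections 5 and 6 give applications. Proofs are in the appendices.

## 2. The black-box problem and the IS procedure

### 2.1. The problem

Let $(E,\mu)$ be any probability space and let $n\ge2$ be a power of two. For each *level* $m\in\{1,2,4,\dots,n\}$, let $A_m\subseteq E^m$ be measurable. Put $p_m=\mu^m(A_m)$, and let $\pi_m=\mu^m(\cdot\mid A_m)$ be the zero-variance distribution. The target is $p=p_n>0$.

An algorithm may draw from $\mu$ and may query whether a given $x\in E^m$ lies in $A_m$. Its *cost* counts draws, queries, uniform random numbers and real arithmetic operations. We seek an estimator with
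$$\mathbb E|\hat p-p|\le\varepsilon p.\tag{1}$$
The median of $O(\log(1/\delta))$ independent copies then has relative error at most $4\varepsilon$ with probability at least $1-\delta$. As in Chatterjee and Diaconis (2018), the criterion is absolute error rather than variance.

**Example 2.1 (Dynamic models).** The inputs describe successive customers of a queueing system, and $A_m$ is the event that customer $m$ spends at least $am$ time units in it. The lower levels are shorter runs of the same simulator.

**Example 2.2 (Static models).** Let $p=P(X\in A)$, where $X\sim\mathcal N(0,I_d)$ and $A=\{L\ge u\}$ for a loss $L$. Take $\mu=\mathcal N(0,I_d)$ and
$$X_m(x)=\frac{\sqrt n}{m}\sum_{i=1}^m x_i,\qquad A_m=\{x:X_m(x)\in A\}.\tag{2}$$
Then $X_m\sim\mathcal N(0,(n/m)I_d)$ and $p_n=p$. A query at any level is one query to $A$.

### 2.2. The importance sampling method

All densities on $E^m$ are taken with respect to $\mu^m$. A *profile* $g=(g_1,\dots,g_m)$ is a tuple of positive probability densities on $E$. We also write $g(x)=\prod_i g_i(x_i)$, and $P_g$ for the product law with this density. The *dilation* $Dg$ is the profile of length $2m$ with $(Dg)_i=g_{\lceil i/2\rceil}$.

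**Algorithm 1 (IS by pinning and dilation).**

*Input:* $n$, numbers $\Delta,B\ge e$, and $\varepsilon\in(0,1)$. Put $W=\lceil100n\Delta/\varepsilon\rceil$. Let $N_0$ be the least power of two that is at least $B^2W^6$. Put $M=N_0W^8$ and $N=\lceil W^{C_0\log B}\rceil$, where $C_0$ is a sufficiently large absolute constant.

**1. Draw a pool.** Sample $\zeta_1,\dots,\zeta_{N_0}$ independently from $\mu$. The remaining steps take place in the *pool model*, whose inputs are uniform labels in $\{1,\dots,N_0\}$. Its event $\tilde A_m$ consists of the tuples $a$ of distinct labels with $(\zeta_{a_1},\dots,\zeta_{a_m})\in A_m$.

**2. Learn a list of profiles.** Let $\mathcal L_1$ consist of $M$ copies of the constant profile. For $m=2,4,\dots,n$, put
$$q=\frac1M\sum_{h\in\mathcal L_{m/2}}Dh,$$
and form $\mathcal L_m$ by $M$ independent repetitions of the following.

- **(a) Cap.** Choose $\lambda$ uniformly among the powers of two in $[N_0^{-n},N_0^n]$. Put $\varphi=\mathbf 1_{\tilde A_m}\min(1,\lambda/q)$.
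- **(b) Find a failing run.** Draw up to $N$ samples from $q$, accepting each with probability $\varphi$. Let $x$ be the first one accepted. If there is none, return the constant profile.
- **(c) Pin.** Draw $U$ uniformly from $[0,1]$. Include each index in a set $S$ independently with probability $U$.
- **(d) Resimulate.** For each $i\le m$, draw $N$ samples $y$ from $q$ conditioned on $y_{S\setminus i}=x_{S\setminus i}$. Let $\hat\sigma_i$ be the histogram of $y_i$ with weights $\varphi(y)$, normalized to a density. If all weights vanish, put $\hat\sigma_i=1$.
- **(e) Floor.** Return the profile with $h_i\propto\max(\hat\sigma_i,1/(2B))$.

**3. Estimate.** Put $q=M^{-1}\sum_{h\in\mathcal L_n}h$, draw $y^1,\dots,y^N$ from $q$, and return
$$\hat p=\frac1{c_nN}\sum_{l=1}^N\frac{\mathbf 1_{\tilde A_n}(y^l)}{q(y^l)},\qquad\text{where } c_m=\prod_{j=0}^{m-1}\Big(1-\frac j{N_0}\Big).$$

Each $q$ is an explicit mixture of product laws on a finite set. It can be evaluated, and sampled with any coordinates fixed, in time polynomial in $n$, $M$ and $N_0$. The floor plays the part of a defensive mixture (Hesterberg 1995).

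## 3. A non-asymptotic description of self-similarity

A profile is *$B$-bounded* if $1/B\le g_i\le B$ for all $i$. The likelihood ratio $g(x)$ may still be exponentially large or small. For densities and for profiles, define
$$H(g_i,h_i)=\|\sqrt{g_i}-\sqrt{h_i}\|_{L^2(\mu)},\qquad H(g,h)^2=\sum_iH(g_i,h_i)^2.$$
Thus $H(g,h)^2\le2m$ and $H(Dg,Dh)^2=2H(g,h)^2$.

**Definition 3.1.** A *$(\Delta,B)$-mode* is a sequence $(g^m)$ of $B$-bounded profiles, one for each level, such that for every level $m>\log\Delta$:

(i) $H(g^m,Dg^{m/2})^2\le\log\Delta$;

(ii) $P_{g^m}\big(A_m\cap\{p_mg^m\le\Delta\}\big)\ge1/\Delta$.

Condition (i) says that the change of measure keeps its shape as the problem grows. It is automatic if all inputs receive the same tilt.

Condition (ii) is a weak overlap condition. It holds if the total variation distance between $P_{g^m}$ and $\pi_m$ is at most $1-2/\Delta$. Indeed, the set $\{p_mg^m>\Delta\}$ contributes at most $1/\Delta$ to $\int_{A_m}\min(g^m,1/p_m)\,d\mu^m$. Together, the two conditions are a finite-size counterpart of Deo and Murthy (2021, Proposition 4.1).

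**Assumption 3.1.** There is a finite convex combination $Q=\sum_k\alpha_kg^{k,n}$ of the level-$n$ densities of $(\Delta,B)$-modes such that
$$\pi_n(pQ<1/\Delta)\le\varepsilon/4.\tag{3}$$

The relative second moment of IS with proposal $Q$ is $\mathbb E_{\pi_n}[1/(pQ)]$. Hence (3) holds whenever this moment is at most $\varepsilon\Delta/4$. The assumption is preserved when $\Delta$ or $B$ increases, so the algorithm needs only upper bounds on them.

**Proposition 3.1 (Dominating tilts give self-similarity).** Let $V\ge e$, $n>\log V$ and $A_m=A_m^0\cup A_m^1\cup\dots\cup A_m^K$. For $1\le k\le K$, let $(g^{k,m})$ be $B$-bounded profiles satisfying (i) with $V$ in place of $\Delta$. Suppose there are numbers $I_k$ such that, at all levels $m>\log V$,
$$g^{k,m}\ge e^{mI_k}/V\ \text{ on }A_m^k,\qquad \mu^m(A_m^k)\ge e^{-mI_k}/V.\tag{4}$$
Put $I=\min_kI_k$. Suppose the remainder $A_m^0$, which may be empty, satisfies $\mu^m(A_m^0)\le Ve^{-mI}$ at these levels and $\mu^n(A_n^0)\le\varepsilon p/8$. Then Assumption 3.1 holds with $\Delta=32K^2V^4/\varepsilon$.

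The first inequality in (4) is the defining property of a dominating tilt. The second says that its Chernoff bound is nearly attained.

## 4. Efficiency of Algorithm 1

### 4.1. Polynomial cost

**Theorem 4.1 (Self-similarity suffices).** Algorithm 1 is unbiased and has cost at most $(n\Delta/\varepsilon)^{C\log B}$, where $C$ is an absolute constant. Under Assumption 3.1 it satisfies (1). At the same cost it yields a sample whose law is within total variation distance $\varepsilon$ of $\pi_n$.

The bound does not depend on $E$, on $\mu$ or on the number of components of $Q$.

To see the mechanism, fix a mode. Suppose $\mathcal L_{m/2}$ contains a profile within squared distance $80\log W^3$ of it. After dilation this profile is a poor proposal, but only polynomially so. Step 2(b) samples from
$$\sigma\ \propto\ \mathbf 1_{\tilde A_m}\min(q,\lambda).$$
Wherever $q\ge\lambda$, this density is at least the zero-variance density. The defects of $q$ therefore affect the acceptance rate, but hardly affect the overlap of $\sigma$ with the mode. Pinning converts that overlap, with inverse-polynomial probability, into a new profile within the *same* squared distance $80\log W^3$. Neither the error nor the length of the list grows from one level to the next.

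### 4.2. Lower bounds

**Proposition 4.1.** Let $B\ge3$ be an integer, $\Delta\ge e^2$, $n\ge\log\Delta$ and $\varepsilon=1/10$. Any algorithm that achieves (1) on all models satisfying Assumption 3.1 makes at least $\Delta^{(\log B)/4}/10$ queries in the worst case.

For $n\le\Delta$, this matches Theorem 4.1 up to the value of $C$.

The next bound shows that the proposal has to be learned. It is a simple instance of the degeneracy of IS in high dimension (see Au and Beck 2003).

**Proposition 4.2.** Let $X\sim\mathcal N(0,I_d)$, $u\ge1$, $d\ge4u^4$ and $p=P(X_1\ge u)$. For any $J$ fixed IS densities, there is a unit vector $v$ such that all $J$ estimators of $P(v\cdot X\ge u)$ have second moment at least $cp/J$. Here $c>0$ is absolute.

## 5. Application to high-dimensional losses

Call $C\subseteq\mathbb R^d$ an *$(r,\omega)$-piece* if $C=\Pi^{-1}F$, where:

- $\Pi$ is the orthogonal projection onto a subspace of dimension between $1$ and $r$;
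- $F$ is a nonempty Borel subset of that subspace, which fills at least a fraction $\omega$ of every ball of the subspace with centre in $F$ and radius at most one.

A piece need not be convex, connected or smooth.

**Theorem 5.1.** Let $X\sim\mathcal N(0,I_d)$ and let $A$ be a union of at most $K$ unknown $(r,\omega)$-pieces. Suppose $p=P(X\in A)\ge e^{-t}$, where $t\ge2$. Given $K,r,\omega,t$ and $\varepsilon$, Algorithm 1 applied to (2) achieves (1) with at most
$$\left(\frac{K(rt)^r}{\omega\varepsilon}\right)^{C}$$
membership queries to $A$, where $C$ is absolute. The number of other operations is at most $d$ times this bound.

The pieces may use different subspaces, so $A$ itself need not have low-dimensional structure.

**Example 5.1 (Convex piecewise-linear losses).** Let $L$ be a maximum of $K$ affine functions, such as the value of a linear or integer maximization problem with a random objective and $K$ extreme solutions. Halfspaces are $(1,1/2)$-pieces. Thus $(Kt/\varepsilon)^{O(1)}$ queries suffice for every threshold and every dimension, with no separation or conditioning assumption.

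**Example 5.2 (Non-convex losses).** Let $L=\max_{k\le K}\min_{j\le r}(v_{kj}\cdot x+b_{kj})$. Every ReLU network has this form for some $K$ and $r$. One may take $\omega=\min_kP(v_{kj}\cdot X\ge0\text{ for all }j)$, with the minimum over terms that reach the threshold $u$. For fixed $L$ and large $u$, these terms are unbounded above. Their cones then have nonempty interior, so $\omega$ is positive and independent of $u$.

**Example 5.3 (Arbitrary marginals).** Let the risk factors have a Gaussian copula and any marginals, whether heavy-tailed, bounded or discrete. Let $L$ be the maximum of $K$ nondecreasing functions, each depending on at most $r$ factors. The theorem applies with $\omega$ the smallest orthant probability of the corresponding groups of Gaussian coordinates. For independent factors, one may take $\omega=2^{-r}$.

## 6. Application to random walks and queues

Here $\mu$ is unknown and the appropriate tilt varies in time. Fix $\kappa\ge1$. Let $f_1,\dots,f_K:(0,1]\times E\to[-1,1]$ be measurable. Suppose each is piecewise constant in its first argument, on a partition into at most $\kappa$ intervals. Define
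$$Y_{k,m}(x)=\sum_{i=1}^mf_k(i/m,x_i),\qquad \Lambda_k(\theta)=\int_0^1\log\int e^{\theta f_k(s,\cdot)}\,d\mu\,ds.$$
Let $\theta_k$ minimize $\Lambda_k$ on $[0,\kappa]$, and put $I_k=-\Lambda_k(\theta_k)$ and $I=\min_kI_k$.

**Theorem 6.1.** Suppose that at every level
$$\{\max_kY_{k,m}\ge\kappa\}\subseteq A_m\subseteq\{\max_kY_{k,m}\ge-\kappa\}.$$
Suppose also that $\Lambda_k'(\theta_k)=0$ and $\Lambda_k''(\theta_k)\ge1/\kappa$ whenever $I_k\le I+1/\kappa$. Then, for $n\ge n_0(\kappa)$, Algorithm 1 achieves (1) at cost $(nK/\varepsilon)^{C(\kappa)}$.

**Example 6.1 (Tandem queues).** Tandem queues are a standard source of failures for a single change of measure (Glasserman and Kou 1995). Consider $J$ first-come first-served stations in series, initially empty. Customers have i.i.d. vectors $(T,S_1,\dots,S_J)\in[0,1]^{J+1}$ of interarrival and service times, with arbitrary dependence inside a vector. Assume $\mathbb E(S_j-T)<0$ and $P(S_j>T)>0$ for all $j$.

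Put $\psi_j(\theta)=\log\mathbb Ee^{\theta(S_j-T)}$. Let $\theta^*$ be the smallest positive root of any $\psi_j$, attained at $j^*$, and fix $0<a<\psi_{j^*}'(\theta^*)$. The probability that customer $n$ spends at least $an$ time units in the system is exponentially small. It can be estimated at cost $(n/\varepsilon)^{O(1)}$ from samples and simulator runs alone, even when several stations tie as bottlenecks. The exponent depends on the model but not on $n$ or $\varepsilon$. Appendix B.4 gives the verification.

## Appendix A. Proof of the main result

Put $b=2B$ and $\Delta_1=W^3$, and note that $W>500$. We use the standard inequalities $H^2\le\mathrm{KL}$ and $H(f,f')^2\le\|f-f'\|_1$. We also use that, in any normed space,
$$\big\|w/\|w\|-v\big\|\le2\|w-v\|\qquad\text{if }\|v\|=1,\ w\ne0.\tag{5}$$

### A.1. Pinning and coverage

**Lemma A.1.** Let $\rho\ll\sigma$ be laws on a finite product space. Let $x\sim\rho$, and draw $S$ independently as in Step 2(c). Then the conditional laws of the individual coordinates satisfy
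$$\mathbb E\sum_iH\big(\rho_i(\cdot\mid x_{S\setminus i}),\sigma_i(\cdot\mid x_{S\setminus i})\big)^2\le\mathrm{KL}(\rho\|\sigma).$$

*Proof.* Order the coordinates by independent uniform variables $U_1,\dots,U_m$, and put $T_i=\{j:U_j<U_i\}$. The chain rule gives
$$\mathrm{KL}(\rho\|\sigma)=\sum_i\mathbb E\,\mathrm{KL}\big(\rho_i(\cdot\mid x_{T_i})\,\big\|\,\sigma_i(\cdot\mid x_{T_i})\big).$$
Each $T_i$ has the law of $S\setminus i$, and $H^2\le\mathrm{KL}$. ∎

The next lemma is a Hellinger bound on likelihood ratios of a familiar kind (compare Wong and Shen 1995).

**Lemma A.2.** Let $g,h$ be profiles with $g_i\le\beta h_i$ for all $i$, where $\beta\ge e$. For $\eta\in(0,1)$,
$$P_g\Big(g/h>\big(e^{9H(g,h)^2}/\eta\big)^{\log\beta}\Big)\le\eta.$$

*Proof.* Put $a=1/\log\beta\le1$. For $0\le z\le\beta$,
$$z^{1+a}-1-(1+a)(z-1)\le9(\sqrt z-1)^2.$$
Indeed, for $z\le4$, concavity of $z^a$ bounds the left side by $a(z-1)^2$. For $4<z\le\beta$, the left side is at most $(e-1)z\le4(e-1)(\sqrt z-1)^2$.

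Substituting $z=g_i/h_i$ and integrating against $h_i\,d\mu$ gives $\int g_i(g_i/h_i)^a\,d\mu\le1+9H(g_i,h_i)^2$. Multiply over $i$ and apply Markov's inequality. ∎

Apply the lemma with $\beta=2b^2$. Since $M=W^{O(\log B)}$, there is a number $R=W^{O(\log B)}$, independent of $C_0$, with the following property. Let $g$ be $b$-bounded. Let $q$ be an average of $M$ product densities, one of which satisfies $h_i\ge1/(2b)$ for all $i$ and $H(g,h)^2\le322\log\Delta_1$. Then
$$P_g(g>Rq)\le\frac1{4\Delta_1}.\tag{6}$$
We choose $C_0$ so that
$$N\ge N_0\,(64n\Delta_1^5R)^2.\tag{7}$$

### A.2. The learning error does not accumulate

**Lemma A.3.** Fix the pool, and let $(g^m)$ be a $(\Delta_1,b)$-mode of the pool model. Call $\mathcal L_m$ *good* if it contains a profile $h$ with $H(h,g^m)^2\le80\log\Delta_1$. Then $\mathcal L_n$ is good with probability at least $1-1/W$.

*Proof.* Throughout this proof, $\mu$, $A_m$ and $p_m$ refer to the pool model. The normalizing constant in Step 2(e) lies in $[1,2]$. Hence every listed profile satisfies $1/(2b)\le h_i\le N_0$.

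Lists at levels $m\le\log\Delta_1$ are good because $H^2\le2m$. Fix a higher level $m$, condition on a good list $\mathcal L_{m/2}$, and write $g=g^m$.

*Step 1: a suitable cap.* By (i), some $h\in\mathcal L_{m/2}$ satisfies $H(Dh,g)^2\le2(160+1)\log\Delta_1$. Thus (6) holds for the mixture $q$. Put
$$G=A_m\cap\Big\{\frac1{4\Delta_1}\le p_mg\le\Delta_1\Big\}\cap\{g\le Rq\}.$$
The part of $A_m$ where $p_mg<1/(4\Delta_1)$ has $P_g$-measure at most $1/(4\Delta_1)$. By (ii) and (6),
$$P_g(G)\ge\frac1{2\Delta_1},\qquad\text{and hence}\qquad\mu^m(G)\ge\frac{p_m}{2\Delta_1^2}.$$

Let $\lambda$ be the largest power of two not exceeding $\min_Gq$. Since $N_0^{-n}\le q\le N_0^n$, Step 2(a) selects this value with probability at least $1/(3nN_0)$. Also $\lambda\ge1/(8\Delta_1Rp_m)$. Condition on this choice, and define
$$Z=\mathbb E_q\varphi=\int_{A_m}\min(q,\lambda)\,d\mu^m,\qquad\sigma=q\varphi/Z.$$
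Then $\lambda\mu^m(G)\le Z\le\lambda p_m$. On $G$ we have $\sigma=\lambda/Z\ge1/p_m\ge g/\Delta_1$. With $\rho=P_g(\cdot\mid G)$, it follows that
$$Z\ge\frac1{16\Delta_1^3R},\qquad\rho\le2\Delta_1P_g,\qquad\rho\le2\Delta_1^2\sigma.\tag{8}$$
The last two bounds do not involve $R$. This is why the error resets.

*Step 2: the histograms are accurate.* Fix $i$ and $T=S\setminus i$. Put $z=\mathbb E_q[\varphi(y)\mid y_T=x_T]$, which is positive whenever $\sigma(x)>0$. The unnormalized histogram
$$\hat s(a)=\frac1N\sum_l\varphi(y^l)\mathbf 1\{y_i^l=a\}$$
has mean $s(a)=z\,P_\sigma(y_i=a\mid y_T=x_T)$ and variance at most $s(a)/N$. By Cauchy–Schwarz, $\mathbb E\sum_a|\hat s(a)-s(a)|\le\sqrt{N_0/N}$. Applying (5) in $L^1$ gives
$$\mathbb E\big[H(\hat\sigma_i,\sigma_i(\cdot\mid x_T))^2\,\big|\,x,S\big]\le\frac2z\sqrt{N_0/N}.$$
The case $\hat s=0$ is covered, since then $2\sum_a|\hat s(a)-s(a)|/z=2$.

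The $\sigma$-marginal of $x_T$ is its $q$-marginal multiplied by $z/Z$. So $\mathbb E_\sigma[1/z]\le1/Z$. If $x$ is drawn from $\rho$, then (7) and (8) give
$$\mathbb E\sum_iH\big(\hat\sigma_i,\sigma_i(\cdot\mid x_{S\setminus i})\big)^2\le64n\Delta_1^5R\sqrt{N_0/N}\le1.$$

*Step 3: pinning recovers the mode.* Continue to suppose $x\sim\rho$. Apply Lemma A.1 to the pairs $(\rho,\sigma)$ and $(\rho,P_g)$. The conditional densities of $P_g$ are the $g_i$. The triangle inequality and (8) yield
$$\mathbb E\sum_iH(\hat\sigma_i,g_i)^2\le3\big(1+\log(2\Delta_1^2)+\log(2\Delta_1)\big)\le10\log\Delta_1.$$
Since $g_i\ge1/b$, the floor can only decrease $|\sqrt{\hat\sigma_i}-\sqrt{g_i}|$. By (5) in $L^2$, normalization at most doubles the distance. The returned profile $h$ therefore satisfies $\mathbb EH(h,g)^2\le40\log\Delta_1$. By Markov's inequality, it makes the list good with probability at least $1/2$.

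*Step 4: repetition.* Since $NZ\ge1$, Step 2(b) accepts a point with probability at least $1/2$. The accepted point has law $\sigma\ge\rho/(2\Delta_1^2)$. Each repetition thus succeeds with probability at least $1/(24nN_0\Delta_1^2)$. All $M=N_0W^8$ repetitions fail with probability at most $\exp(-W^2/(24n))\le1/(nW)$. Summing over the levels completes the proof. ∎

### A.3. Passing to the pool

For $F:E^m\to\mathbb R$, put $F^\circ(a)=F(\zeta_{a_1},\dots,\zeta_{a_m})$ if the labels $a_i$ are distinct, and $F^\circ(a)=0$ otherwise. Let $\langle F\rangle=N_0^{-m}\sum_aF^\circ(a)$. Then
$$\mathbb E\langle F\rangle=c_m\int F\,d\mu^m,\qquad 1-c_m\le n^2/N_0\le W^{-4}.$$
Put $\tilde p_m=\langle\mathbf 1_{A_m}\rangle$. Let $\mathcal E$ be the event that $\tilde p_m\le Wp_m$ at all levels. Markov's inequality gives $P(\mathcal E^c)\le n/W\le\varepsilon/100$.

**Lemma A.4.**

(a) If $g$ is $B$-bounded and $0\le\psi\le1$, then $\operatorname{Var}\langle g\psi\rangle\le2n^2B/N_0\le W^{-4}$.

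(b) Let $(g^m)$ be a $(\Delta,B)$-mode. Let $\bar g_i^m$ be the average of $g_i^m$ over the pool, and put $\tilde g_i^m(a)=g_i^m(\zeta_a)/\bar g_i^m$. Outside an event of probability $1/W$, the following holds on $\mathcal E$: the sequence $(\tilde g^m)$ is a $(\Delta_1,b)$-mode of the pool model, and $\prod_i\bar g_i^m\in[1/2,2]$ at every level.

*Proof.* (a) Terms indexed by disjoint tuples are independent. If two tuples share $j\ge1$ labels, the expected product of their terms is at most $B^j$. To see this, bound the shared factors of one term by $B$ and integrate all the others. For a fixed first tuple of distinct labels and a uniform second tuple, the number of entries of the second that lie in the first is $\mathrm{Bin}(m,m/N_0)$. The variance is therefore at most $(1+mB/N_0)^m-1\le2m^2B/N_0$.

(b) Let $\psi_m$ be the indicator of the event in (ii). By Chebyshev's inequality and (a), the following hold simultaneously, except with probability $41n^3\Delta^2B^2/N_0\le1/W$:

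- Each of the fewer than $2n$ numbers $\bar g_i^m$ is within $1/(2n)$ of one.
- For $m>\log\Delta$, the function $\sum_i\big(\sqrt{g_i^m}-\sqrt{(Dg^{m/2})_i}\big)^2$ on $E$, which is bounded by $nB$, has pool average at most $\log\Delta+1$.
- For $m>\log\Delta$, we have $\langle g^m\psi_m\rangle\ge1/(4\Delta)$.

The first statement gives $b$-boundedness and the bound on $\prod_i\bar g_i^m$. It also shows that normalization moves each square root by at most $1/(2n)$ in the pool's $L^2$ norm. With the second statement,
$$H(\tilde g^m,D\tilde g^{m/2})^2\le\big(\sqrt{\log\Delta+1}+1\big)^2\le\log\Delta_1.$$
By the third, the set $\{\psi_m^\circ=1\}\subseteq\tilde A_m$ has $P_{\tilde g^m}$-measure at least $1/(8\Delta)$. On $\mathcal E$, every point of this set satisfies $\tilde p_m\tilde g^m\le2W\Delta\le\Delta_1$. ∎

### A.4. Proof of Theorem 4.1

The cost is polynomial in $n,N_0,M$ and $N$, all of which are $W^{O(\log B)}$. Since $q>0$, the mean of $\hat p$ given the pool and the lists is $\tilde p_n/c_n$. Thus $\mathbb E\hat p=p$.

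Let $\Gamma=A_n\cap\{pQ\ge1/\Delta\}$ and $\psi=\mathbf 1_\Gamma/(\Delta pQ)$, so that $0\le\psi\le1$. Put
$$u_k=\int g^{k,n}\psi\,d\mu^n\in[0,1],\qquad\hat u_k=\frac1N\sum_{l=1}^N\frac{(g^{k,n}\psi)^\circ(y^l)}{q(y^l)}.$$
Because $\mathbf 1_\Gamma=\Delta p\sum_k\alpha_kg^{k,n}\psi$, we have
$$\hat p\ge\Delta p\sum_k\alpha_k\hat u_k,\qquad\Delta p\sum_k\alpha_ku_k=\mu^n(\Gamma)\ge(1-\varepsilon/4)p.\tag{9}$$

Fix $k$ and write $g=g^{k,n}$. Outside an event of probability $2/W$, on $\mathcal E$, the conclusion of Lemma A.4(b) holds and, by Lemma A.3, $\mathcal L_n$ is good for $\tilde g$. Then (6) applies to $\tilde g$ and the final mixture $q$.

Delete from $\hat u_k$ the terms with $\tilde g>Rq$. Since $g^\circ\le2\tilde g$, each remaining summand is at most $2R$. Given the pool and the lists, the resulting average has mean at least $\langle g\psi\rangle-1/W$ and standard deviation at most $2R/\sqrt N\le1/W$. Lemma A.4(a) also gives $\mathbb E|u_k-\langle g\psi\rangle|\le2/W$. As $(u_k-\hat u_k)^+\le1$ always,
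$$\mathbb E[(u_k-\hat u_k)^+;\mathcal E]\le6/W.$$
By unbiasedness and (9),
$$\mathbb E|\hat p-p|=2\,\mathbb E(p-\hat p)^+\le2p\Big(\frac\varepsilon{100}+\frac\varepsilon4+\frac{6\Delta}W\Big)\le\varepsilon p.$$

To sample, select one $y^l$ with probability proportional to its contribution to $\hat p$, and return the corresponding pool points. If $\hat p=0$, return any point. For measurable $F\subseteq E^n$, let $\hat p(F)$ be the contribution of the samples lying in $F$. Then $\mathbb E\hat p(F)/p=\pi_n(F)$. The conditional probability of returning a point of $F$ differs from $\hat p(F)/p$ by at most $|1-\hat p/p|$. Taking expectations proves the last assertion. ∎

## Appendix B. Verification of self-similarity

### B.1. Proof of Proposition 3.1

The first inequality in (4) gives $\mu^m(A_m^k)\le Ve^{-mI_k}$, so $p_m\le2KVe^{-mI}$. The second gives $p\ge e^{-nI}/V$.

Retain the indices $k\ge1$ with $e^{n(I_k-I)}\le8KV^2/\varepsilon$. At level $n$, the discarded pieces and the remainder have total probability at most $\varepsilon p/4$. On the retained pieces, the uniform mixture $Q$ of the retained densities satisfies $pQ\ge1/(KV^2)$. This proves (3).

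Fix a retained $k$. The set $\{g^{k,m}>2Ve^{mI_k}\}$ has $\mu^m$-measure at most $e^{-mI_k}/(2V)$. By (4), the rest of $A_m^k$ has $P_{g^{k,m}}$-measure at least $1/(2V^2)$. On that part,
$$p_mg^{k,m}\le4KV^2e^{m(I_k-I)}\le32K^2V^4/\varepsilon.$$
This proves (ii). ∎

### B.2. Proof of Theorem 5.1

Put $\Xi=K(rt)^r/(\omega\varepsilon)$ and $\tau=t+\log\Xi$. Since $K2^r\le\Xi$ and $(\log\Xi)^r\le r!\,\Xi\le\Xi^2$, we have $(O(\tau))^r=\Xi^{O(1)}$. We verify Assumption 3.1 with $B=6$, $n=O(\tau^2)$ and $\Delta=\Xi^{O(1)}$. Write the pieces as $\Pi_k^{-1}F_k$, and let $v_0=\operatorname{dist}(0,A)^2$.

*Step 1: probability estimates.* Chernoff's bound for chi-squared variables gives
$$P(|\Pi_kX|^2\ge v)\le\min\big\{2^{r/2}e^{-v/4},\ 2(1+v)^{r/2}e^{-v/2}\big\}.\tag{10}$$
The first bound and $p\ge e^{-t}$ imply $v_0\le4\tau$. With $s=m/n$, the second gives
$$p_m\le\Xi^{O(1)}e^{-sv_0/2}.\tag{11}$$

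For $a\in F_k$, let $U_a$ be the part of $F_k$ within distance $\delta=1/(1+|a|)$ of $a$. Its volume in the subspace is at least $\omega(\delta/\sqrt r)^r$. This is $\Xi^{-O(1)}$ when $|a|^2=O(\tau)$. Choose $k$ and $a\in F_k$ with $|a|^2\le v_0+1$. Since $|z|^2\le|a|^2+3$ on $U_a$,
$$p\ge\Xi^{-O(1)}e^{-v_0/2}.\tag{12}$$

*Step 2: a net of tilts.* Put $v_1=v_0+C_1\log\Xi$. Then $(1+v_1)^{r/2}\le\Xi^{O(\log C_1)}$. By (10) and (12), a sufficiently large absolute $C_1$ ensures
$$\sum_kP(|\Pi_kX|^2>v_1)\le\varepsilon p/8.\tag{13}$$
For each $k$, choose a maximal $1$-separated subset of $F_k\cap\{|z|^2\le v_1\}$. These nets contain at most $K(1+2\sqrt{v_1})^r=\Xi^{O(1)}$ points in all.

Let $n$ be the least power of two that is at least $C_2\tau^2$, where the absolute constant $C_2$ is chosen below. For a net point $a$, put $\gamma_a(\xi)=\exp(a\cdot\xi/\sqrt n-|a|^2/(2n))$. Then
$$\prod_{i\le m}\gamma_a(x_i)=\exp\big(s(a\cdot X_m-|a|^2/2)\big),\tag{14}$$
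and $X_m\sim\mathcal N(a,I_d/s)$ under this product density.

*Step 3: bounded profiles.* Let $O_a=\{\xi:|a\cdot\xi|\le\sqrt n\}$. Define $g_a=\gamma_a$ on $O_a$, and let $g_a$ be the $\mu$-average of $\gamma_a$ over $O_a^c$ on that set. Thus $g_a$ is a density, equal to one if $a=0$.

For $a\ne0$, put $\theta=|a|/\sqrt n$. For large $C_2$ we have $\theta^2\le1/2$. On $O_a$, the density lies in $[e^{-3/2},e]$. Its value on $O_a^c$ is $\mathbb E[e^{\theta Z-\theta^2/2}\mid|Z|>1/\theta]$, with $Z$ standard normal. This is at least $e^{-1/2}$ by symmetry. It is at most $2e$, because a Gaussian overshoot above a positive level is stochastically smaller than $|Z|$. Hence $(g_a,\dots,g_a)$ is $6$-bounded, and (i) holds trivially.

Under either $\mu$ or $\gamma_a\mu$, the probability that one of $n$ independent inputs leaves $O_a$ is at most
$$\eta:=2ne^{-n/(8v_1)}\le4C_2\tau^2e^{-cC_2\tau},$$
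where $c>0$ does not depend on $C_2$.

*Step 4: overlap.* Let $a$ belong to the $k$th net. Under (14), the event $\{\Pi_kX_m\in U_a\}\subseteq A_m$ has probability at least
$$\operatorname{vol}(U_a)\,(2\pi n)^{-r/2}e^{-1/2}\ge\Xi^{-O(\log C_2)}.$$
Choose $C_2$ so that this exceeds $2\eta$, and so that $\eta$ times the number of net points is at most $\varepsilon e^{-t}/8$. Intersect the event with $O_a^m$, on which the products of $g_a$ and of $\gamma_a$ agree. On the intersection, (14) is at most $e^{1+sv_1/2}$. Together with (11), this proves (ii) with $\Delta=\Xi^{O(1)}$.

*Step 5: coverage.* Let $Q$ be the uniform mixture over all net points. Discard the inputs $x$ for which some $|\Pi_kX_n|^2$ exceeds $v_1$, or some coordinate leaves some $O_a$. By (13) and the choice of $C_2$, they have probability at most $\varepsilon p/4$.

For any remaining $x\in A_n$, some $z=\Pi_kX_n$ lies in $F_k$, within distance one of a point $a$ of the $k$th net. Then
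$$\prod_ig_a(x_i)=e^{(|z|^2-|z-a|^2)/2}\ge e^{(v_0-1)/2}.$$
By (12), $pQ(x)\ge\Xi^{-O(1)}$. This proves (3), and Theorem 4.1 applies. ∎

### B.3. Proof of Theorem 6.1

All constants here depend only on $\kappa$. Put $g_i^{k,m}\propto\exp(\theta_kf_k(i/m,\cdot))$. These profiles are $e^{2\kappa}$-bounded. The profiles $g^{k,m}$ and $Dg^{k,m/2}$ differ in at most $\kappa$ coordinates, so their squared distance is at most $2\kappa$. Comparing sums of piecewise constant functions with their integrals gives
$$\log g^{k,m}=\theta_kY_{k,m}+mI_k+O(1).\tag{15}$$
Thus $g^{k,m}\ge ce^{mI_k}$ on $A_m^k:=A_m\cap\{Y_{k,m}\ge-\kappa\}$, and $\mu^m(A_m^k)\le Ce^{-mI_k}$.

Call $k$ *competitive* if $I_k\le I+1/\kappa$. For such $k$, under $P_{g^{k,m}}$, the variable $Y_{k,m}$ is a sum of independent terms in $[-1,1]$. Its mean is $O(1)$, and its variance lies in $[m/(2\kappa),m]$ for large $m$. By the Berry–Esseen theorem, there are constants $\ell$ and $n_0$ such that $Y_{k,m}\in[\kappa,\kappa+\ell]$ with probability at least $c/\sqrt m$, for all $m\ge n_0$. By (15),
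$$\mu^m(A_m^k)\ge ce^{-mI_k}/\sqrt m.$$
In particular, $p\ge ce^{-nI}/\sqrt n$.

Let $A_m^0$ be the union of the other pieces, so that $\mu^m(A_m^0)\le CKe^{-mI-m/\kappa}$. If $n\ge C'\log(2K/\varepsilon)$ with $C'$ large, Proposition 3.1 applies to the competitive pieces, with $V$ a sufficiently large constant multiple of $K\sqrt n$.

Otherwise, since $I\le\kappa$, both $e^n$ and $1/p$ are $(2K/\varepsilon)^{O(1)}$. Assumption 3.1 then holds with $Q=1$ and $\Delta=\max(e^n,1/p)$, because (i) and (ii) are vacuous. In both cases Theorem 4.1 gives the result. ∎

### B.4. Verification of Example 6.1

Iterating the departure-time recursion shows that the sojourn time of customer $m$ is within $J$ of
$$\max_{0\le i_0\le\dots\le i_J=m}\ \sum_{j=1}^J\ \sum_{i_{j-1}<i\le i_j}(S_{j,i}-T_i).$$
Let $k$ range over the sequences $0\le s_0\le\dots\le s_J=1$ of multiples of $1/n$, so that $K\le(n+1)^J$. Put $2f_k=S_j-T-a$ on $(s_{j-1},s_j]$, and $2f_k=-a$ on $(0,s_0]$. The inclusions in Theorem 6.1 hold for $\kappa\ge J+1$.

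With $\tau_j=s_j-s_{j-1}$, the function
$$\phi_k(\theta):=-\Lambda_k(2\theta)=a\theta-\sum_j\tau_j\psi_j(\theta)$$
is concave, with $\phi_k'(0)>0$ and $\phi_k(\theta^*)\ge a\theta^*$. Taking $\tau_{j^*}$ within $1/n$ of $a/\psi_{j^*}'(\theta^*)$, and the other $\tau_j$ zero, shows that $I\le a\theta^*+\kappa/n$.

If $\sum_j\tau_j\le a/2$, then $\phi_k'\ge a/2$, so $\phi_k(\theta^*+1)\ge a\theta^*+a/2$. Otherwise $\phi_k''\le-c$ on $[0,\theta^*+1]$, with $c>0$ independent of $k$ and $n$. In that case there are two possibilities:

- $\phi_k'(\theta^*+1)\ge0$, which gives $\phi_k(\theta^*+1)\ge a\theta^*+c/2$;
- $\phi_k$ attains its maximum inside $(0,\theta^*+1)$.

Take $\kappa$ sufficiently large and then $n$ sufficiently large. Every $k$ with $I_k\le I+1/\kappa$ falls under the last possibility. Hence $\Lambda_k'(\theta_k)=0$ and $\Lambda_k''(\theta_k)\ge c/4\ge1/\kappa$. ∎

## Appendix C. Proofs of the lower bounds

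**Proof of Proposition 4.1.** Let $\mu$ be uniform on $\{1,\dots,B\}$, and put $k=\lfloor(\log\Delta)/2\rfloor$. Take $A_m=E^m$ for $m<n$. Let $A_n$ be the event that the first $k$ inputs form a word of $\mathcal W$, where $\mathcal W\subseteq E^k$ has one or two elements.

For $w\in\mathcal W$, put $g_i^n=(1+B\mathbf 1_{\{w_i\}})/2$ for $i\le k$, and let all other densities at all levels equal one. Condition (i) holds because $2k\le\log\Delta$. Under $P_{g^n}$, the word $w$ has probability at least $2^{-k}\ge1/\Delta$, and $pg^n\le2$ there. This gives (ii). The uniform mixture over $\mathcal W$ satisfies $pQ\ge2^{-k}$ on $A_n$, so Assumption 3.1 holds.

Choose $\mathcal W$ uniformly among the sets of size one, or among those of size two. Couple each run of an algorithm making at most $T$ queries with its run on an empty $A_n$. The two output laws then differ by at most $3TB^{-k}$ in total variation. By (1), the event $\{\hat p\ge1.4B^{-k}\}$ has probability at most $1/4$ in the first case and at least $2/3$ in the second. Therefore $T\ge B^k/10\ge\Delta^{(\log B)/4}/10$. ∎

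**Proof of Proposition 4.2.** Let $f$ be the standard Gaussian density and let $q$ be the average of the $J$ proposals, all with respect to Lebesgue measure. Put $v=G/|G|$ with $G\sim\mathcal N(0,I_d)$, and let $w(x)=P(v\cdot x\ge u)$. For $|x|^2\ge d$,
$$w(x)\ge P(G_1\ge u)\,P(\chi_{d-1}^2\le d-u^2)\ge c'p,$$
because $u^2\le\sqrt d/2$. Also $P(|X|^2\ge d)$ is bounded below by a positive absolute constant. By Cauchy–Schwarz,
$$\mathbb E_v\int_{v\cdot x\ge u}\frac{f^2}q=\int\frac{wf^2}q\ge\Big(\int f\sqrt w\Big)^2\ge cp.$$
Some $v$ attains at least this bound. Each proposal is at most $Jq$, which completes the proof. ∎
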